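# Limits of Mask Design for Compressed Sensing with Coded Apertures and Keyed Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressive coded apertures are usually analyzed by drawing the mask at random. This paper asks what the best possible masks can do. Suppose that $q$ masks are used with a regular array of $m$ detectors at compression ratio $\rho$, and let $\Lambda=\max\{1,\log m/(q+\log\rho)\}$. We prove that, for every choice of masks and every decoder, the stably recoverable sparsity is smaller than for an unstructured matrix of the same size by a factor of order at least $\Lambda^{0.3}$. In particular, no single-exposure system of fixed compression ratio can handle a constant fraction of nonzero pixels. We also construct masks that lose only a factor of order $\Lambda\log(e\Lambda)$ when $q\ge\log\rho$. The best masks therefore lose a power of $\Lambda$, whereas independent Gaussian masks can lose an exponential of it.

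**Index Terms**—Coded apertures, compressed sensing, Gelfand widths, mask design, Riesz products.

## I. Introduction

Compressed sensing (CS) recovers sparse scenes from few measurements. Its strongest guarantees hold for unstructured matrices, which are hard to realize optically. Harmany, Marcia and Willett [1] proposed a practical alternative: convolve the scene with a fine mask and sample the result on a coarse detector array. Their coded aperture keyed exposure (CAKE) system extends this to video by changing the mask during an exposure. They proved the restricted isometry property (RIP) for random masks and noted that their bound falls short of the unstructured one.

Such a shortfall may come from the proof, from the random choice of mask, or from the architecture itself. Conventional coded apertures are carefully designed [2], and one might hope that careful design would also close the gap here. We show that design can narrow the gap considerably, but cannot close it when the masks are few and the compression ratio is moderate.

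### A. Problem Formulation

The scene $f=(f_1,\dots,f_B)$ consists of $B$ frames. Each frame is an $m_1\times m_2$ array of cells, and each cell has $d_1\times d_2$ pixels. Put $m=m_1m_2$ and $K=d_1d_2B$, so that there are $Km$ unknowns. A *$q$-mask system* is a map $y=Af$ of the form

$$y_k=D_{\rm sub}\sum_{j=1}^B h_{k,j}*f_j,\qquad k=1,\dots,q. \tag{1}$$

Here the $h_{k,j}$ are arbitrary real patterns, $*$ is circular convolution, and $D_{\rm sub}$ keeps the pixel at a fixed position in each cell. We count the sequence $(h_{k,j})_j$ as one mask. The case $q=1$ is CAKE. The case $B=1$ is a static scene viewed through $q$ masks in turn, for example from the mask wheel mentioned in [1].

We measure a system by

$$S(A)=\min\{\|v\|_1^2/\|v\|_2^2:\ Av=0,\ v\ne0\}.$$

Up to constants, this is the largest sparsity at which stable recovery is possible (Section II-A). Let $S^\star$ be the supremum of $S(A)$ over all masks, and define

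$$\rho=\frac Kq,\qquad S_0=\frac{qm}{\log\rho},\qquad \Lambda=\max\Big\{1,\frac{\log m}{q+\log\rho}\Big\},\qquad \mu=\max\Big\{1,\frac{\log m}{q}\Big\}.$$

We assume throughout that $m\ge2$, $\rho\ge2$ and $S_0\ge1$. Logarithms are natural, and $c,C$ denote positive absolute constants. By theorems of Kashin and of Garnaev and Gluskin [3], [4], the supremum of $S(A)$ over *all* $qm\times Km$ matrices lies between $cS_0$ and $CS_0$. Thus $S^\star/S_0$ measures the cost of the architecture.

### B. Contributions

Our main result is that, for all values of the parameters,

$$\frac{c}{\Lambda\log(e\mu)}\ \le\ \frac{S^\star}{S_0}\ \le\ \frac{C}{\Lambda^{0.3}}. \tag{2}$$

If $q\ge\log\rho$, then $\mu\le2\Lambda$, so the cost lies between two fixed powers of $\Lambda$. The exact power remains undetermined. Our results have three consequences.

- For CAKE at a fixed compression ratio, every mask has $S(A)=O(m/(\log m)^{0.3})$. Unstructured matrices reach order $m$.
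- When $\rho=m^{o(1)}$, the unstructured rate is attainable up to a constant if and only if $q$ is at least of order $\log m$.
- With fewer masks, independent entries can be far from optimal. Our design beats i.i.d. Gaussian masks by a factor as large as $(\log m)^{1-o(1)}$.

### C. Organization of the Paper

Section II reviews earlier work. Section III gives the limit that applies to all masks. Section IV analyzes Gaussian masks, presents the improved design, and discusses implementation. Section V concludes. The proofs are in the Appendix.

## II. Background

### A. Compressed Sensing and Null Spaces

The following facts are standard; see [5]. Suppose that

$$\|x\|_2\le\|x\|_1/\sqrt\sigma+C_0\|Ax\|_2\quad\text{for all }x. \tag{3}$$

Let $\|y-Af\|_2\le\epsilon$, and let $\hat f$ minimize the $\ell_1$ norm subject to the same constraint. Write $f_{[s]}$ for the best $s$-term approximation of $f$. The error $v=\hat f-f$ satisfies $\|v\|_1\le2\sqrt s\|v\|_2+2\|f-f_{[s]}\|_1$. Hence, for $s\le\sigma/16$,

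$$\|\hat f-f\|_2\le\|f-f_{[s]}\|_1/\sqrt s+4C_0\epsilon .$$

When $\epsilon=0$, only null vectors are involved, and one may take $\sigma=S(A)$.

Conversely, suppose some decoder has noiseless error at most $C_0\|f-f_{[s]}\|_1/\sqrt s$ for all nonnegative $f$. The positive and negative parts of a null vector produce the same data, so $s\le C_0^2S(A)$.

Finally, if $A$ is $\mathrm{RIP}(s,\delta)$, sorting $x$ by magnitude into blocks of size $s$ gives

$$\|x\|_2\le\frac{\|Ax\|_2}{\sqrt{1-\delta}}+\Big(1+\sqrt{\tfrac{1+\delta}{1-\delta}}\Big)\frac{\|x\|_1}{\sqrt s}. \tag{4}$$

An upper bound on $S(A)$ therefore also bounds the order of the RIP for each fixed $\delta<1$.

### B. Random Convolutions

For signals of length $n$, the analysis in [1] uses order $s^2\log n$ measurements. Krahmer, Mendelson and Rauhut [6] obtained $s\log^2s\log^2n$ for partial random circulant matrices. Eftekhari *et al.* [7] obtained the same order for block diagonal matrices with incoherent bases.

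With random sampling locations, as in Romberg's work [8], Mendelson, Rauhut and Ward [9] reached the unstructured rate for $s\lesssim\sqrt{n/\log n}$. For random rows of a flat unitary matrix, Burstein, Iosevich and Krause [10] recently obtained $s\log(2en/s)\log(2s)$.

At a fixed compression ratio, all these guarantees lose at least a factor $\log n$. Lower bounds for particular random ensembles, such as [11], leave open what designed masks can achieve.

### C. Thin Sets of Frequencies

The closest precursor of our upper bound is an argument of Bourgain, presented in the appendix of [12]. Every dense set of Walsh characters contains a large coset, and so spans a highly concentrated function. Cyclic groups need not have suitable subgroups. Dense sets do still contain combinatorial cubes [13], and Fournier and Pigno [14] showed that large cubes obstruct the equivalence of $L^p$ norms on a set of integer frequencies.

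We use both ideas. In our setting the null space is not spanned by characters, because it varies arbitrarily from one frequency to the next. We must also retain the factor $\log\rho$.

## III. A Limit on All Coded Apertures

Index the cells by $G=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$. Let $x(u)\in\mathbb R^K$ list the pixels of cell $u$ in all frames. Then (1) becomes

$$(Ax)(u)=\sum_{u'\in G}a(u-u')\,x(u'),\qquad a(u)\in\mathbb R^{q\times K}, \tag{5}$$

where each mask entry occurs exactly once among the entries of the matrices $a(u)$.

Put $\chi_\omega(u)=e^{2\pi i(\omega_1u_1/m_1+\omega_2u_2/m_2)}$ and $\hat x(\omega)=m^{-1/2}\sum_ux(u)\overline{\chi_\omega(u)}$. Then

$$\widehat{Ax}(\omega)=H_\omega\hat x(\omega),\qquad H_\omega=\sum_ua(u)\overline{\chi_\omega(u)}. \tag{6}$$

Designing masks amounts to choosing the $q\times K$ matrices $H_\omega$, subject to $H_{-\omega}=\overline{H_\omega}$.

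**Theorem 1 (Arbitrary Masks).** *There is an absolute constant $\Lambda_0>1$ such that every $q$-mask system with $\Lambda\ge\Lambda_0$ has the following properties.*

*(a) $S(A)\le S_0\Lambda^{-0.3}$.*

*(b) Some nonzero real null vector has at least 99% of its $\ell_1$ norm on at most $S_0\Lambda^{-0.2}$ pixels.*

**Remark 1.** Part (a) gives the upper bound in (2), since [4] covers the range $\Lambda<\Lambda_0$.

**Remark 2.** Part (b) shows that $\ell_1$ minimization fails even for exactly sparse scenes and noiseless data. The restriction of the null vector to those pixels has the same measurements as a vector of smaller $\ell_1$ norm.

**Remark 3.** For $q=1$, $K=2$ and $m_2=1$, the null space is a real double circulant code. Binary codes of this kind can have linear minimum distance [15]. Theorem 1 shows that the stable real analogue is false.

The proof is in Appendix A. We color each frequency by a sparse vector that is nearly annihilated there. One color class contains a cube, and a Riesz product on that cube gives a concentrated null vector.

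## IV. Mask Design

Fix a set $\Omega\subset G$ containing exactly one element of each set $\{\omega,-\omega\}$. Consider $r$ masks with i.i.d. $N(0,1/(rm))$ entries. The matrices $\sqrt rH_\omega$, $\omega\in\Omega$, are then independent and standard Gaussian. They are complex when $\omega\ne-\omega$ and real otherwise.

### A. Masks with Independent Entries

Gaussian masks are one of the models proposed in [1]. A single bad frequency is enough to limit them.

**Theorem 2 (Gaussian Masks).** *For $q$ masks with i.i.d. centered Gaussian entries,*

$$S(A)\le4m\big(1+q\,m^{-1/(2q)}\big)$$

*with probability at least $1-\exp(-(m-4)/(2\sqrt m))$.*

The proof is in Appendix B. For fixed $\rho$, the theorem gives $S(A)/S_0=O(1/q+e^{-\Lambda/2})$. The null vector responsible is spread over all cells and is nearly sparse within each cell. This suggests spending some of the masks on excluding such vectors.

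### B. Mixing Tiled and Gaussian Masks

Let $q'=\lfloor q/2\rfloor$ and $r=q-q'$. There are $q'\times K$ matrices with entries $\pm1/\sqrt{q'}$ that are $\mathrm{RIP}(s,1/2)$ for all $s\le cq'/\log(eK/q')$ [16]. By (4), we can fix such a matrix $L$ satisfying

$$\|z\|_2\le\sqrt2\,\|Lz\|_2+\|z\|_1/\sqrt t\quad(z\in\mathbb R^K),\qquad t=\max\{1,cq/\log\rho\}. \tag{7}$$

The inequality is trivial when $t=1$. This covers $q=1$, where $L$ is empty.

Let $\varphi\in\mathbb R^G$ be any pattern whose convolution operator is an isometry, such as a uniform phase pattern [8]. The *mixed design* consists of two groups of masks:

- $q'$ tiled masks, given in (5) by $a(u)=\varphi(u)L$;
- $r$ masks with i.i.d. $N(0,1/(rm))$ entries.

A tiled mask is a flat-spectrum aperture at detector resolution in which every element carries the same fine tile. Each column of $A$ has expected squared norm at most $2$.

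**Theorem 3 (Mixed Design).** *Let $\sigma$ be a positive integer with*

$$\sigma\le\frac{c\,S_0}{\Lambda\log(e\mu)}.$$

*With probability at least $1-1/m$, the mixed design satisfies (3) with $C_0=150$.*

**Remark 4.** Together with the trivial bound $S(A)\ge1$, this gives the lower bound in (2). It also makes $\ell_1$ reconstruction robust to noise.

**Remark 5.** Fix $\rho$ and take $q=\lfloor\log m/(2\log\log m)\rfloor$. With high probability, Gaussian masks have $S(A)\le8m$, while the mixed design has $S(A)\ge m(\log m)^{1-o(1)}$.

**Remark 6.** The proof of Theorem 3 applies to (5) on every finite abelian group. On $G=\mathbb Z_2^k$, Theorem 1(a) holds with exponent $1-o(1)$, as shown at the end of Appendix A. For dyadic convolution with $q\ge\log\rho$, the exponent is therefore determined: $S^\star=S_0\Lambda^{-1+o(1)}$ as $\Lambda\to\infty$.

The proof of Theorem 3 is in Appendix C. A compressible scene that escapes the tiled masks must be concentrated in few cells. Its spectral profile then has a short description, and we show that Gaussian masks are reliable on such profiles. Combining constraints that act at different scales is familiar from constructions of almost Euclidean subspaces [17].

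### C. Hardware and Implementation Considerations

Theorem 1 allows arbitrary masks, so it includes nonnegative ones. It also includes integration downsampling, since the box filter can be absorbed into the mask. It applies as well to the pseudo-random summation of [1] if the summation pattern repeats over rectangular groups of $P$ detectors. In that case $(q,m)$ is replaced by $(qP,m/P)$ and $\rho$ is unchanged.

Theorem 3 assumes pointwise subsampling. Its masks can be made nonnegative by adding a constant, whose effect is removed by one extra measurement of the total flux. We do not model photon noise. The constants are not optimized, and the results describe scaling rather than performance at a particular array size.

## V. Conclusions

The gap between compressive coded apertures and unstructured matrices is partly inherent in the architecture. It is governed by the ratio of $\log m$ to $q+\log\rho$. Independent Gaussian masks can make it much larger than necessary, and mixing them with tiled masks reduces it to a power of that ratio when $q\ge\log\rho$. For ordinary circular convolution, it remains open where between $0.3$ and $1$ the true exponent lies, and whether the factor $\log(e\mu)$ in (2) can be removed.

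## Appendix

We write $\operatorname{av}\phi=m^{-1}\sum_{u\in G}\phi(u)$. For $z\in\mathbb C^K$, we write $\phi\otimes z$ for the scene $u\mapsto\phi(u)z$.

Since $A$ is real, the real and imaginary parts of a complex null vector are null vectors. One of them carries at least half of the energy, so

$$S(A)\le2\|v\|_1^2/\|v\|_2^2\quad\text{for every complex null vector }v\ne0. \tag{8}$$

### A. Proof of the Limit for Arbitrary Masks

The first lemma supplies the colors. Its packing argument is of the kind used for Gelfand widths in [18].

**Lemma 1.** *Let $0<\epsilon\le1$, and let $Q\ge q$ be an integer with $\frac13\log\rho\le Q\le K/\sqrt\rho$. There are an integer $t\le40Q\log(3/\epsilon)/\log\rho$ and a set $\mathcal N\subset\mathbb C^K$ of $t$-sparse vectors of $\ell_1$ norm one such that:*

1. *$\log|\mathcal N|\le CQ\log^2(3/\epsilon)$;*
2. *every seminorm $\nu\le\|\cdot\|_1$ that vanishes on a complex subspace of codimension at most $Q$ has $\nu(z)\le2\epsilon$ for some $z\in\mathcal N$.*

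*Proof.* Put $t_0=\lceil17Q\log(3/\epsilon)/\log\rho\rceil$ and $t=\min\{2t_0,K\}$. The bound on $t$ follows from $3Q\ge\log\rho$. We first find a $t$-sparse $z\ne0$ with $\nu(z)\le\epsilon\|z\|_1$.

If $t_0\ge Q$, then $t\ge Q+1$, and some nonzero $t$-sparse vector has $\nu(z)=0$.

Otherwise $\rho>e^{17}$, so $b=\lfloor K/t_0\rfloor\ge\lfloor\sqrt\rho\rfloor\ge4\rho^{1/4}$. Take $t_0$ disjoint groups of $b$ coordinates, and consider the $b^{t_0}$ binary vectors with a single $1$ in each group and zeros elsewhere. At most $2^{t_0}b^{t_0/2}$ of them lie at $\ell_1$ distance less than $t_0$ from a given one. Greedy selection therefore gives at least

$$(b/4)^{t_0/2}\ge\rho^{t_0/8}>(3/\epsilon)^{2Q}$$

vectors at mutual $\ell_1$ distance at least $t_0$. They lie in the $\nu$-ball of radius $t_0$ in a quotient space of real dimension at most $2Q$. By volume comparison, two of them are within $\nu$-distance $\epsilon t_0$. Their difference is the required $z$.

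Now let $\mathcal N$ be the union, over all supports of size $t$, of $\epsilon$-nets of the $\ell_1$ unit sphere. We can arrange that $\log|\mathcal N|\le t\log(eK/t)+2t\log(3/\epsilon)$. Since $t_0\ge q/\log\rho$, we have $K/t\le\rho^2$, and the size bound follows. ∎

Let $I(p)=\int_0^1|1+e^{2\pi i\xi}|^p\,d\xi$ for $p>0$. Jensen's inequality gives $I(p)\ge1$.

**Lemma 2.** *Fix $p,\tau>0$, and let $\phi\ge0$ be a nonzero function on $G$. All but at most $C_{p,\tau}\|\phi\|_\infty/\operatorname{av}\phi$ elements $\beta\in G$ satisfy*

$$e^{-\tau}I(p)\le\frac{\operatorname{av}(\phi\,|1+\chi_\beta|^p)}{\operatorname{av}\phi}\le e^{\tau}I(p).$$

*Proof.* Approximate $|1+e^{2\pi i\xi}|^p$ uniformly by a Fejér mean of degree $M=M(p,\tau)$. Its constant term is $I(p)$. For a suitable $\eta=\eta(p,\tau)>0$, it therefore suffices that

$$|\operatorname{av}(\phi\chi_{j\beta})|\le\eta\operatorname{av}\phi\qquad(1\le|j|\le M).$$

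By Parseval's identity, at most $\eta^{-2}\|\phi\|_\infty/\operatorname{av}\phi$ frequencies $\omega$ have $|\operatorname{av}(\phi\chi_\omega)|>\eta\operatorname{av}\phi$. Each equation $j\beta=\omega$ has at most $M^2$ solutions in $G$. ∎

*Proof of Theorem 1.*

**Step 1: Parameters.** Direct integration gives $I(1)=4/\pi$, $I(2)=2$ and $I'(1)=(2\log2-1)I(1)$. Hence

$$\frac{I(1)^2}{I(2)}=\frac8{\pi^2}<2^{-0.302},\qquad \lim_{\theta\uparrow1}\Big(\frac{I(\theta)}{I(1)^\theta}\Big)^{1/(1-\theta)}=\frac e\pi<2^{-0.208}.$$

Fix absolute constants $\theta\in(1/2,1)$ and $\tau\in(0,0.2)$ such that

$$e^{3\tau}\frac8{\pi^2}\le2^{-0.301},\qquad \Big(\frac{e^{2\tau}I(\theta)}{I(1)^\theta}\Big)^{1/(1-\theta)}\le2^{-0.201}. \tag{9}$$

Let $\ell$ be the largest integer with $q(2\ell-1)\le\max\{q,\log\rho\}$, and put $Q=q(2\ell-1)$. Maximality gives $3Q\ge\log\rho$. Also $2\ell-1\le\max\{1,\log\rho\}\le\sqrt\rho$. Thus Lemma 1 applies to $Q$. Moreover $\Lambda Q\le\log m$.

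We use Lemma 1 with $\epsilon=8^{-N}$. For all $N\ge1$ it gives

$$\log(2|\mathcal N|)\le\tfrac12C_1N^2Q,\qquad tm/\ell\le CNS_0, \tag{10}$$

with $C_1\ge1$ absolute. Choose $N$ to be the largest integer with $C_1N^22^N\le\Lambda$. Then $2^N=\Lambda^{1-o(1)}$ as $\Lambda\to\infty$. By increasing $\Lambda_0$, we may assume that $N$ and $m$ exceed any given constant.

Assume without loss of generality that $m_1\ge m_2$. Then $2\ell-1\le\log m\le m_1$. Define the Fejér kernel

$$\psi(u)=\frac1\ell\Big|\sum_{j=0}^{\ell-1}e^{2\pi iju_1/m_1}\Big|^2 .$$

It has $2\ell-1$ frequencies and satisfies

$$0\le\psi\le\ell,\qquad\operatorname{av}\psi=1,\qquad\operatorname{av}\psi^2\ge\tfrac23\ell,\qquad\operatorname{av}\psi^\theta\le C\ell^{\theta-1}.$$

The last bound follows by summing $\psi(u)^\theta\le\min\{\ell,m_1^2/(4\ell u_1^2)\}^\theta$ over $|u_1|\le m_1/2$.

**Step 2: Coloring the frequencies.** For $\omega\in G$ and $z\in\mathbb C^K$, put

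$$\nu_\omega(z)=\frac1m\min\{\|\chi_\omega\psi\otimes z-v\|_1:\ v\text{ complex},\ Av=0\}.$$

This is a seminorm bounded by $\|z\|_1$. By (6), the map $z\mapsto A(\chi_\omega\psi\otimes z)$ has rank at most $Q$, and $\nu_\omega$ vanishes on its kernel. Lemma 1 and the pigeonhole principle give a single $z\in\mathcal N$ for which

$$E_0=\{\omega:\nu_\omega(z)\le2\cdot8^{-N}\}$$

has at least $m/|\mathcal N|$ elements.

**Step 3: Finding a cube.** Put $\Psi_0=\psi$. We choose $\beta_1,\dots,\beta_N\in G$ in turn and set

$$E_j=E_{j-1}\cap(E_{j-1}-\beta_j),\qquad\Psi_j=\Psi_{j-1}(1+\chi_{\beta_j}).$$

We impose two requirements on $\beta_j$:

- $|E_j|\ge|E_{j-1}|^2/(2m)$;
- the estimate of Lemma 2 holds for $\phi=|\Psi_{j-1}|^p$ and each $p\in\{\theta,1,2\}$.

Suppose that $j\le N$ choices have been made. The first requirement and (10) give

$$\frac{|E_j|}{2m}\ge(2|\mathcal N|)^{-2^N}\ge e^{-\Lambda Q/2}\ge m^{-1/2}.$$

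For each of the three exponents, $\|\Psi_j\|_\infty^p\le4^j\ell^p$. The second requirement and $\psi^p\ge\ell^{p-2}\psi^2$ give $\operatorname{av}|\Psi_j|^p\ge\frac23e^{-\tau j}\ell^{p-1}$. Lemma 2 therefore excludes at most

$$C8^N\ell\le C(\log m)^3\le|E_j|/2$$

values of $\beta_{j+1}$.

Now $\sum_\beta|E_j\cap(E_j-\beta)|=|E_j|^2$, and the excluded values contribute at most half of this sum. Some remaining value meets the first requirement, so the construction continues.

Take $\omega_0\in E_N$. All $2^N$ sums $\omega_0+\sum_{j\in J}\beta_j$, with $J\subset\{1,\dots,N\}$, lie in $E_0$. Write $\Psi=\Psi_N$ and $M_p=\operatorname{av}|\Psi|^p$. Then

$$e^{-\tau N}\le\frac{M_p}{I(p)^N\operatorname{av}\psi^p}\le e^{\tau N}\qquad(p=\theta,1,2). \tag{11}$$

Let $x=\chi_{\omega_0}\Psi\otimes z$. Expand the product defining $\Psi$, and approximate each of the $2^N$ terms by a null vector. This yields a null vector $v$ with

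$$\|v-x\|_1\le2\cdot4^{-N}m,\qquad\text{while}\qquad\|x\|_1=mM_1\ge m. \tag{12}$$

**Step 4: Part (a).** Let $x'=\chi_{\omega_0}\Psi\otimes\operatorname{sgn}z$, where $\operatorname{sgn}$ is the entrywise complex sign and $\operatorname{sgn}0=0$. Then

$$\langle x,x'\rangle=mM_2,\qquad\|x'\|_\infty\le2^N\ell,\qquad\|x'\|_2^2\le tmM_2 .$$

Since $M_2\ge\frac23\ell$, (12) gives $|\langle v,x'\rangle|\ge mM_2/2$. Thus $\|v\|_2^2\ge mM_2/(4t)$. Also $\|v\|_1\le2mM_1$. Using (8)–(11),

$$S(A)\le32\,tm\,M_1^2/M_2\le CN2^{-0.301N}S_0 .$$

This is at most $S_0\Lambda^{-0.3}$ when $\Lambda_0$ is large.

**Step 5: Part (b).** Put $\eta=1/800$. Define $T$ by $T^{1-\theta}=\eta M_1/M_\theta$, and let $U=\{u:|\Psi(u)|>T\}$. Then

$$\operatorname{av}(|\Psi|1_{U^c})\le T^{1-\theta}M_\theta=\eta M_1 .$$

By Markov's inequality, (9) and (11),

$$\frac{|U|}m\le\frac{M_1}T=\Big(\frac{M_\theta}{\eta M_1^\theta}\Big)^{1/(1-\theta)}\le\frac C\ell\,2^{-0.201N}.$$

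The set of pixels $Z=U\times\operatorname{supp}z$ therefore has size at most $CN2^{-0.201N}S_0\le S_0\Lambda^{-0.2}$.

For large $N$, (12) gives $\|v_{Z^c}\|_1\le2\eta\|x\|_1\le4\eta\|v\|_1$. The real or the imaginary part of $v$ has $\ell_1$ norm at least $\|v\|_1/2$. That part has at most a fraction $8\eta=1/100$ of its norm outside $Z$. ∎

*The dyadic case in Remark 6.* Let $\ell$ be the largest power of two with $q\ell\le\max\{q,\log\rho\}$, and put $Q=q\ell$. Take $\psi$ to be $\ell$ times the indicator of a subgroup of index $\ell$. In Step 3, replace Lemma 2 by the requirement that $\beta_j$ lie outside the span of the spectrum of $\Psi_{j-1}$. This excludes at most $2^N\ell\le\log m$ values. Now $M_1=1$ and $M_2=2^N\ell$, so Step 4 gives $S(A)\le CN2^{-N}S_0$.

### B. Proof of the Bound for Gaussian Masks

*Proof of Theorem 2.* At least $(m-4)/2$ frequencies in $\Omega$ satisfy $\omega\ne-\omega$. At each of them, the first $q+1$ columns of $H_\omega$ have a unit null vector $z$ whose direction is uniform in $\mathbb C^{q+1}$. Thus $\mathbb P(1-|z_1|^2\le\epsilon^2)=\epsilon^{2q}$.

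Take $\epsilon^{2q}=m^{-1/2}$. By independence, with the stated probability this event occurs at some $\omega$. There $\|z\|_1\le1+\epsilon\sqrt q$. Pad $z$ with zeros and apply (8) to $\chi_\omega\otimes z$. This gives

$$S(A)\le2m(1+\epsilon\sqrt q)^2\le4m(1+q\epsilon^2).\qquad∎$$

### C. Proof of the Guarantee for the Mixed Design

Fix an integer $J$ with $2^{1-J}\sqrt m\le0.02$. A *weight* is a function $w:\Omega\to\{0,2^{-1},\dots,2^{-J}\}$ with $\sum_\omega w(\omega)^2\le1$. Its level sets are $T_j=\{\omega:w(\omega)=2^{-j}\}$.

A nonempty family $\mathcal W$ of weights has *cost at most $\kappa$* if every random element of $\mathcal W$ satisfies

$$\sum_{j=1}^J4^{-j}\,\mathsf H(T_1,\dots,T_j)\le\kappa,$$

where $\mathsf H$ is Shannon entropy.

The next lemma adapts the descent method of Burstein, Iosevich and Krause, in the smooth $L^p$ form described in [10, Sec. 1.3]. In that method, one potential pays for the corrections at every level.

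**Lemma 3.** *For $0<\alpha\le1$, there is a family $\mathcal W$ of weights bounded by $\sqrt\alpha$, of cost at most $320\,\alpha\log(e/\alpha)\log m$, with the following property. If a real scene $x$ has $\|x\|_2=1$ and $\sum_u\|x(u)\|_2\le\sqrt{\alpha m}$, then some $w\in\mathcal W$ satisfies*

$$\sum_{\omega\in\Omega}w(\omega)\|\hat x(\omega)\|_2\ge1/20 .$$

*Proof.* If $\alpha<1/m$, there is no such $x$, and we take $\mathcal W=\{0\}$. Assume $\alpha\ge1/m$.

*Reduction to a scalar function.* Let $z(u)=\sum_kg_kx_k(u)$, where the $g_k$ are independent standard complex Gaussians. Since $x$ is real, $\sum_\Omega\|\hat x(\omega)\|_2^2\ge1/2$. Hence

$$\mathbb E\sum_\Omega|\hat z(\omega)|\,\|\hat x(\omega)\|_2\ge\frac{\sqrt\pi}4,\qquad\mathbb E\Big[\|z\|_2+\frac{\|z\|_1}{\sqrt{\alpha m}}\Big]\le2 .$$

Choosing a realization and rescaling it, we obtain $z$ with

$$\|z\|_2\le1,\qquad\|z\|_1\le\sqrt{\alpha m},\qquad\sum_\Omega|\hat z(\omega)|\,\|\hat x(\omega)\|_2\ge0.22 . \tag{13}$$

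Put $\zeta=\sqrt m\,z$. Then $\hat z(\omega)=\operatorname{av}(\zeta\overline{\chi_\omega})$ and $|\hat z(\omega)|\le\sqrt\alpha$.

*The potential.* Let $p=2+\log(1/\alpha)$, with conjugate exponent $p'$. Take $L^p$ norms with respect to $\operatorname{av}$. Hölder's inequality gives $\|\zeta\|_{L^{p'}}^2\le\alpha^{1-2/p}\le e^2\alpha$. For $\phi:G\to\mathbb C$, define

$$F(\phi)=\operatorname{Re}\operatorname{av}(\zeta\bar\phi)-\tfrac12\|\phi\|_{L^p}^2,\qquad\phi^\sharp=\|\phi\|_{L^p}^{2-p}|\phi|^{p-2}\phi,$$

with $0^\sharp=0$. Then $F(0)=0$ and $F\le e^2\alpha/2$. The standard smoothness inequality for $L^p$ [19] gives

$$F(\phi+h)\ge F(\phi)+\operatorname{Re}\operatorname{av}\big((\zeta-\phi^\sharp)\bar h\big)-\tfrac{p-1}2\|h\|_{L^p}^2 . \tag{14}$$

*The corrections.* Start from $\phi=0$ and run stages $j=1,\dots,J$, with tolerance $\tau_j=2^{-j-1}$ at stage $j$. As long as some $\omega\in\Omega$ has a residual

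$$\Delta=\operatorname{av}\big((\zeta-\phi^\sharp)\overline{\chi_\omega}\big)\quad\text{with}\quad|\Delta|>\tau_j,$$

choose $\iota\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\bar\iota\Delta)\ge\tau_j/\sqrt2$. Add $\iota\tau_j\chi_\omega/(\sqrt2(p-1))$ to $\phi$, and append $(\omega,\iota)$ to a list $R_j$.

By (14), each correction raises $F$ by at least $\tau_j^2/(4(p-1))$. Every stage therefore ends, and the list lengths satisfy

$$\sum_j4^{-j}|R_j|\le8e^2\alpha\log(e/\alpha). \tag{15}$$

At the end of stage $j$, let $T_j$ consist of the frequencies in $\Omega\setminus(T_1\cup\dots\cup T_{j-1})$ with $|\operatorname{av}(\phi^\sharp\overline{\chi_\omega})|>3\tau_j$. This set is determined by $R_1,\dots,R_j$. On $T_j$ we have $|\hat z|>2^{-j}$. On $\Omega\setminus(T_1\cup\dots\cup T_j)$ we have $|\hat z|\le2^{1-j}$.

The function $w$ with these level sets consequently satisfies

$$w\le|\hat z|\le4w+2^{1-J}\quad\text{on }\Omega .$$

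It is a weight bounded by $\sqrt\alpha$. By (13), $\sum_\Omega w\|\hat x\|_2\ge(0.22-0.02)/4=1/20$.

*The cost.* Let $\mathcal W$ consist of all weights obtained in this way, and fix one generating sequence of lists for each. Assign mass $(1-1/m)(4m^2)^{-l}$ to each possible list of length $l$. These masses sum to at most one. For a random element of $\mathcal W$, Gibbs' inequality gives

$$\mathsf H(R_j)\le4\log m\;\mathbb E|R_j|+2/m .$$

Since $\mathsf H(T_1,\dots,T_j)\le\sum_{k\le j}\mathsf H(R_k)$, the cost is at most $\frac43\sum_j4^{-j}\mathsf H(R_j)$. Now use (15) and $1/m\le\alpha$. ∎

From here on, identify $\mathbb C^K$ with $\mathbb R^{2K}$. Let

$$\mathcal B=\{x\in\mathbb R^{Km}:\|x\|_2\le1,\ \|x\|_1\le\sqrt\sigma\}.$$

The next lemma bounds the advantage gained by choosing a weight after seeing the Gaussian variables. Controlling such selection bias by information follows the approach of [20], [21].

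We use Talagrand's transportation inequality [22] in the following form. Let $P$ be a law with a density with respect to the standard Gaussian law $\gamma$. Let $\Phi$ be the triangular map that transforms each coordinate monotonically into a standard Gaussian, conditionally on the preceding coordinates. Then

$$\int\|\Phi(g)-g\|_2^2\,dP(g)\le2\,\mathrm{KL}(P\|\gamma). \tag{16}$$

This is the one-dimensional inequality summed by the chain rule for relative entropy.

**Lemma 4.** *Let $\mathcal W$ have cost at most $\kappa$. Let $g_\omega\in\mathbb R^{2K}$, $\omega\in\Omega$, be independent standard Gaussian vectors. For integers $1\le\sigma\le Km$,*

$$\mathbb E\sup_{x\in\mathcal B,\,w\in\mathcal W}\sum_\Omega w(\omega)\langle g_\omega,\hat x(\omega)\rangle\le4\sqrt{\frac{\sigma\log(eKm/\sigma)}m}+\sqrt{2\kappa}.$$

*Proof.* Let $w$ be the first maximizer in a fixed ordering of the finite set $\mathcal W$, and let $T_j$ be its level sets. Let $\mathcal F_j$ be generated by $T_1,\dots,T_j$ and by the vectors $g_\omega$ with $\omega\in T_1\cup\dots\cup T_{j-1}$. These form an increasing filtration.

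Fix $j$, and condition on a value of $(T_1,\dots,T_j)$ that has probability $p_0>0$. The conditional law of $(g_{T_1},\dots,g_{T_j})$ has density at most $1/p_0$ with respect to $\gamma$. Its relative entropy is thus at most $\log(1/p_0)$.

Apply the triangular map of this conditional law, and call the last block of the result $\tilde g_{T_j}$. This block is $\mathcal F_{j+1}$-measurable when $j<J$. Conditionally on $\mathcal F_j$, it is standard Gaussian. Averaging (16) gives

$$\mathbb E\|g_{T_j}-\tilde g_{T_j}\|_2^2\le2\,\mathsf H(T_1,\dots,T_j).$$

By Cauchy–Schwarz and Parseval, replacing $g$ by $\tilde g$ changes the expected supremum over $x$ by at most

$$\Big(\sum_j4^{-j}\,\mathbb E\|g_{T_j}-\tilde g_{T_j}\|_2^2\Big)^{1/2}\le\sqrt{2\kappa}.$$

It remains to bound $\mathbb E\sup_{\mathcal B}\langle\xi,x\rangle$, where $\xi\in\mathbb R^{Km}$ is defined by

$$\langle\xi,x\rangle=\sum_j2^{-j}\sum_{\omega\in T_j}\langle\tilde g_\omega,\hat x(\omega)\rangle .$$

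If $x$ is a coordinate vector, then $\|\hat x(\omega)\|_2^2=1/m$ for every $\omega$. Given $\mathcal F_j$, the $j$th term is then a centered Gaussian of variance $4^{-j}|T_j|/m$. These variances always sum to at most $1/m$.

The exponential martingale therefore gives $\mathbb Ee^{\lambda\xi_k}\le e^{\lambda^2/(2m)}$ for every coordinate $k$ and every real $\lambda$. It follows that $\mathbb Ee^{m\xi_k^2/4}\le\sqrt2$.

Let $Y^2$ be the sum of the $\sigma$ largest values of $\xi_k^2$. Jensen's inequality gives

$$\mathbb EY^2\le\frac{4\sigma}m\log\frac{\sqrt2Km}\sigma .$$

All remaining coordinates have magnitude at most $Y/\sqrt\sigma$, so $\sup_{\mathcal B}\langle\xi,x\rangle\le2Y$. ∎

*Proof of Theorem 3.* Let $A_1$ be the tiled part of $A$ and $A_2$ the Gaussian part. Put

$$\alpha=\frac{c_1}{\mu\log(e\mu)},$$

and take $\mathcal W$ from Lemma 3. We first choose the absolute constant $c_1<1$ small, and then choose the constant $c$ in the theorem small in terms of $c_1$.

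Since $\log m\le q\mu$, the cost bound $\kappa$ of Lemma 3 satisfies

$$\kappa\le Cc_1\log(e/c_1)\,q. \tag{17}$$

The number $t$ in (7) is at least a constant times $(q+\log\rho)/\log\rho$. Also $q/\Lambda\le(q+\log\rho)/\mu$. The hypothesis on $\sigma$ therefore gives

$$9\sigma\le\alpha tm,\qquad\sigma\log(eKm/\sigma)\le Cc\log(e/c)\,qm. \tag{18}$$

**Step 1: The Gaussian masks.** Keep only real parts in (6), and combine the contributions of $\omega$ and $-\omega$. For real $x$, this gives

$$\|A_2x\|_2^2\ge\frac1r\sum_\Omega\|\Gamma_\omega\hat x(\omega)\|_2^2,$$

where the $\Gamma_\omega$ are independent real standard Gaussian matrices of size $r\times2K$. When $\omega=-\omega$, the vector $\hat x(\omega)$ is real, and we complete $\Gamma_\omega$ with independent columns.

By Cauchy–Schwarz, for all $x\in\mathcal B$ and $w\in\mathcal W$,

$$\|A_2x\|_2\ge\frac1r\sum_\Omega w(\omega)\|\Gamma_\omega\hat x(\omega)\|_1\ge\sqrt{\frac2\pi}\sum_\Omega w(\omega)\|\hat x(\omega)\|_2-V, \tag{19}$$

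where

$$V=\sup_{x\in\mathcal B,\,w\in\mathcal W}\frac1r\sum_\Omega w(\omega)\Big(\mathbb E\|\Gamma_\omega\hat x(\omega)\|_1-\|\Gamma_\omega\hat x(\omega)\|_1\Big).$$

Symmetrize over the independent rows of the $\Gamma_\omega$, and remove the absolute values by the contraction principle [23, Ch. 4]. The signed sum of the $r$ rows at each frequency is distributed as $\sqrt r\,g_\omega$. Lemma 4 now gives

$$\mathbb EV\le\frac2{\sqrt r}\Big(4\sqrt{\frac{\sigma\log(eKm/\sigma)}m}+\sqrt{2\kappa}\Big)\le\frac1{200},$$

by (17), (18) and $r\ge q/2$.

The weights are bounded by $\sqrt\alpha$, so $V$ is a $\sqrt{\alpha/r}$-Lipschitz function of the entries of the $\Gamma_\omega$. Since $r/\alpha\ge\log m/(2c_1)$, Gaussian concentration gives $V\le1/100$ with probability at least $1-1/m$. We work on this event.

**Step 2: The tiled masks.** Inequality (3) is trivial when $\|x\|_1>\sqrt\sigma\|x\|_2$. It thus suffices to show that $\|Ax\|_2\ge1/150$ for every unit vector $x\in\mathcal B$.

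Let

$$U=\{u:\|x(u)\|_2\le2\|x(u)\|_1/\sqrt t\},$$

and write $x=x'+x''$, where $x'$ is the restriction of $x$ to the cells in $U$. Outside $U$, (7) gives $\|x(u)\|_2\le2\sqrt2\|Lx(u)\|_2$. Since $\|A_1x\|_2^2=\sum_u\|Lx(u)\|_2^2$, we obtain

$$\|x''\|_2\le2\sqrt2\,\|A_1x\|_2 .$$

If $\|x''\|_2>1/50$, this proves the claim.

Otherwise $\|x'\|_2\ge0.99$, and (18) gives

$$\sum_u\|x'(u)\|_2\le2\sqrt{\sigma/t}\le\sqrt{\alpha m}\,\|x'\|_2 .$$

Apply Lemma 3 to $x'/\|x'\|_2$. The resulting weight satisfies

$$\sum_\Omega w(\omega)\|\hat x(\omega)\|_2\ge\frac{\|x'\|_2}{20}-\|x''\|_2\ge\frac1{40}.$$

By (19),

$$\|A_2x\|_2\ge\frac{\sqrt{2/\pi}}{40}-\frac1{100}>\frac1{150}.\qquad∎$$
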